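\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\T}{\mathcal T}
\newcommand{\Ec}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Sharp stability in von Neumann's inequality for tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For each mode $d$, von Neumann's inequality bounds the scalar product of two real tensors by that of their mode-$d$ spectra. Consider two tensors of order $D\ge3$ and norm at most one, and let $\delta$ be the total deficit in these inequalities. We prove that the pair lies within $C_D\,\delta^{1/9}$ of a pair, of possibly larger format, which achieves equality in all modes. The constant is independent of the dimensions, and $1/9$ is the best exponent for such a bound. If one only asks for block-wise diagonal tensors with proportional blocks, then the format can be kept and the distance is at most $9\min\{\delta^{1/6},(n\delta)^{1/4}\}$, where $n$ is the smallest dimension. For $\delta\le1$, this is optimal up to an absolute factor in every cubic format with $n\ge5$.
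\end{abstract}

\maketitle

\section{Introduction}
This paper determines how far two tensors can be from the equality case of von Neumann's inequality when the inequality is almost tight. Let $\X,\Y\in\R^{n_1\times\cdots\times n_D}$, and let $\sigma^{(d)}$ denote the mode-$d$ spectrum in the sense of \cite{DDV}. By von Neumann's inequality \cite{vN}, the \emph{deficits}
\[
\delta_d=\langle\sigma^{(d)}(\X),\sigma^{(d)}(\Y)\rangle-\langle\X,\Y\rangle,
\qquad \delta=\delta(\X,\Y)=\delta_1+\cdots+\delta_D,
\]
are nonnegative. Chr\'etien and Wei \cite{CW} proved that if $\delta=0$, then in suitable common orthonormal bases $\X$ and $\Y$ are block-wise diagonal with proportional blocks. They used this in \cite{CW2,CW3} to study subdifferentials of tensor norms.

Their theorem gives no information when $\delta>0$. For matrices, Carlier's remainder in the Fenchel--Young inequality \cite{Car}, applied to the spectral functions of \cite{Lew}, places $(\X,\Y)$ within $\delta^{1/2}$ of an equality pair; see also \cite{BMY} for a related rigidity theorem with two modes. We know of no earlier quantitative result for $D\ge3$. The difficulty is that a correction made in one mode changes the spectra of all the others.

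Our main result, Theorem \ref{main}, shows that for every $D\ge3$ the optimal dimension-free exponent is $1/9$, provided that the equality pair may have a larger format. Theorem \ref{blocks} gives the optimal distance to the block structure of \cite{CW}, with no change of format. Its case $\delta=0$ is the implication of Chr\'etien and Wei recalled above.

Several tools are borrowed. Lemma \ref{prox} adapts Carlier's argument, together with the use of cyclic monotonicity to obtain a series of remainders \cite{BSW}. Cutting spectra at random thresholds goes back to Connes \cite{Con} and is used for a similar purpose in \cite{Vid}. The first half of the proof of Lemma \ref{repair} is the smoothing argument of Datta and Renner \cite{DR}, of which a version for several modes appears in \cite{RLD}.

\section{Main facts about tensors}
\subsection{Basic notations and operations}
We assume $D\ge3$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. The distance between two pairs is $(\|\X-\X'\|^2+\|\Y-\Y'\|^2)^{1/2}$. Tensors of different formats are compared by appending zero slices, which changes neither scalar products nor deficits.

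If a matrix $A_d$ acts on mode $d$, we write $A_d\X$ for $\X\times_dA_d$; the first subscript gives the mode. Matrices acting on different modes commute. Let $\X_{(d)}$ be the mode-$d$ matricization, so that $\sigma^{(d)}(\X)$ lists its singular values in nonincreasing order, and let $G_d(\X)=\X_{(d)}\X_{(d)}^t$. Then $G_d(A_d\X)=A_dG_d(\X)A_d^t$, and $G_d(K\X)\preceq G_d(\X)$ for every contraction $K$ acting on the other modes. We also use
\begin{align}
\|G_d(\X)-G_d(\Y)\|_1&\le(\|\X\|+\|\Y\|)\,\|\X-\Y\|,\label{gram}\\
\|G_d(\X)^{1/2}-G_d(\Y)^{1/2}\|^2&\le2\|\X-\Y\|^2.\label{AY}
\end{align}
The first bound follows from $\|AB\|_1\le\|A\|\|B\|$. The second is the Araki--Yamagami inequality \cite{AY}.

\subsection{Blocks and the equality case}
We call $(\X,\Y)$ \emph{extremal} if $\delta(\X,\Y)=0$. We call it \emph{block-proportional} if
\begin{equation}\label{bp}
\X=\sum_la_l\T_l,\qquad \Y=\sum_l(1-a_l)\T_l,\qquad \T_l\in H_{1,l}\otimes\cdots\otimes H_{D,l},
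\end{equation}
where $a_l\in[0,1]$ and, for each $d$, the subspaces $H_{d,l}$ are pairwise orthogonal. Extremal pairs are block-proportional, by \cite{CW} or by Section \ref{ub2} below.

The converse, which is also asserted in \cite{CW}, needs an ordering condition. For instance, $2e_1^{\otimes D}+e_2^{\otimes D}$ and $e_1^{\otimes D}+2e_2^{\otimes D}$ have $\delta_d=1$. Call a subset of $\R^2$ a \emph{chain} if any two of its points satisfy $(x-x')(y-y')\ge0$.

\begin{lemm}\label{chain}
The pair \eqref{bp} is extremal if and only if, for each $d$, the points $(a_ls,(1-a_l)s)$ form a chain, where $l$ runs over the blocks and $s$ over the mode-$d$ singular values of $\T_l$.
\end{lemm}
\begin{proof}
Up to order and zeros, the two coordinates list $\sigma^{(d)}(\X)$ and $\sigma^{(d)}(\Y)$, and the sum of their products is $\langle\X,\Y\rangle$. The claim is thus the equality case of the rearrangement inequality.
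\end{proof}

\subsection{Correcting one mode}
\begin{lemm}\label{prox}
Let $\Z=\X+\Y$ and fix $d$. There is a polygonal line $\Gamma_d\subset\R_+^2$ from the origin to infinity which is a chain and has the following property. For $k\in\mathbb Z$ there are commuting symmetric matrices $0\preceq S_{d,k}\preceq\Id$ and $M_{d,k}\succeq0$, and tensors $\Ec_{d,k}$, such that
\begin{itemize}
\item[(a)] $\X-S_{d,k}\Z=\big(2^{-k}S_{d,k}+2^k(\Id-S_{d,k})\big)\Ec_{d,k}$;
\item[(b)] $\|\Ec_{d,k}\|^2\le\delta_d$ and $\sum_k\|\Ec_{d,k}\|^2\le2\delta_d$;
\item[(c)] $M_{d,k}=G_d\big(\Z+(2^{-k}-2^k)\Ec_{d,k}\big)$, and $(as,(1-a)s)\in\Gamma_d$ for every joint eigenvalue $(a,s^2)$, $s\ge0$, of $(S_{d,k},M_{d,k})$.
\end{itemize}
\end{lemm}
\begin{proof}
Put $A=\X_{(d)}$ and $B=\Y_{(d)}$. Let $\Gamma_d$ start at the origin, pass through the points $(\sigma_i(A),\sigma_i(B))$ in increasing order, and continue in the direction $(1,1)$. Take an SVD $A+4^kB=\sum_is_iu_iv_i^t$, and let $(x_i,y_i)$ be the point of $\Gamma_d$ with $x_i+4^ky_i=s_i$. Set
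\[
A_k=\sum_ix_iu_iv_i^t,\qquad B_k=\sum_iy_iu_iv_i^t,\qquad S_{d,k}=\sum_{s_i>0}\frac{x_i}{x_i+y_i}u_iu_i^t,
\]
and $M_{d,k}=\sum_i(x_i+y_i)^2u_iu_i^t$. Since $A_k+4^kB_k=A+4^kB$, we can write $A_k=A-2^kE_k$ and $B_k=B+2^{-k}E_k$. Let $\Ec_{d,k}$ have matricization $E_k$. Then (c) holds, and (a) follows from $A_k=S_{d,k}(A_k+B_k)$.

For (b), fix $p\le q$ and index the pairs $(A,B),(A_p,B_p),\ldots,(A_q,B_q)$ cyclically as $(A^j,B^j)$. For each $i$, all the points $(\sigma_i(A^j),\sigma_i(B^j))$ lie on $\Gamma_d$. Von Neumann's inequality, followed by the rearrangement inequality in $j$, gives
\[
\sum_j\langle A^{j-1},B^j\rangle\le\sum_{i,j}\sigma_i(A^{j-1})\sigma_i(B^j)\le\sum_{i,j}\sigma_i(A^j)\sigma_i(B^j)=\delta_d+\sum_j\langle A^j,B^j\rangle.
\]
Hence $\sum_j\langle A^{j-1}-A^j,B^j-B\rangle\le\delta_d$, that is,
\[
\sum_{k=p}^q\|E_k\|^2-\frac12\sum_{k=p+1}^q\langle E_k,E_{k-1}\rangle\le\delta_d.
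\]
The first bound in (b) is the case $p=q$. The second follows by Cauchy--Schwarz.
\end{proof}

When $D=2$, the pair $(A_0,B_0)$ is extremal and at distance at most $(2\delta_1)^{1/2}=\delta^{1/2}$. This is the matrix bound quoted in the introduction.

\subsection{Prescribing all the Gram matrices}
\begin{lemm}\label{repair}
Let $\T\in H_1\otimes\cdots\otimes H_D$, let $M_d\succeq0$ act on $H_d$, and put $\eta=\sum_d\|G_d(\T)-M_d\|_1$. For every $\tau>0$ there are finite-dimensional spaces $H_d'$ and a tensor $\T'\in\bigotimes_d(H_d\oplus H_d')$ such that $\|\T'-\T\|^2\le5D\eta$ and, for all $d$, $G_d(\T')=M_d\oplus N_d$ with $N_d\preceq\tau\,\Id$.
\end{lemm}
\begin{proof}
Let $F_d$ be the positive part of $G_d(\T)-M_d$, and let $K_d=M_d^{1/2}(M_d+F_d)^{-1/2}$, with a pseudo-inverse. Then $K_d$ is a contraction and $K_dG_d(\T)K_d^t\preceq M_d$. The symmetric part of $\Id-K_d$ is positive semidefinite, so
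\[
\langle\T,\T-K_d\T\rangle\le\tr(M_d+F_d)-\tr\big(M_d^{1/2}(M_d+F_d)^{1/2}\big)\le\tr F_d.
\]
Twice the left side equals $\|\T-K_d\T\|^2+(\|\T\|^2-\|K_d\T\|^2)$. Put $\T^0=K_1\cdots K_D\T$. By telescoping, and since $\Id-\prod_dK_d^tK_d\preceq\sum_d(\Id-K_d^tK_d)$, we get
\[
\|\T-\T^0\|^2\le2D\eta,\qquad\|\T\|^2-\|\T^0\|^2\le2\eta,\qquad G_d(\T^0)\preceq M_d.
\]
Thus $M_d-G_d(\T^0)=\sum_iz_{d,i}z_{d,i}^t$ with $\sum_i\|z_{d,i}\|^2\le3\eta$.

Fix a large integer $q$. For each $d$, $i$ and $j=1,\ldots,q$, add to $\T^0$ a rank-one tensor whose mode-$d$ factor is $q^{-1/2}z_{d,i}$ and whose other factors are new basis vectors, each used only once. Any two summands are supported on orthogonal subspaces in at least $D-1\ge2$ modes, so their Gram matrices add. The added part has squared norm at most $3D\eta$, and the new eigenvalues $\|z_{d,i}\|^2/q$ are at most $\tau$ for large $q$.
\end{proof}

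\section{Main Result}
\subsection{The main theorems}
\begin{theo}\label{main}
Let $D\ge3$. There are a constant $C_D$, depending only on $D$, and an absolute constant $c>0$ such that the following holds.
\begin{itemize}
\item[(i)] Every pair $\X,\Y\in\R^{n_1\times\cdots\times n_D}$ with $\|\X\|,\|\Y\|\le1$ is at distance at most $C_D\,\delta(\X,\Y)^{1/9}$ from an extremal pair of possibly larger format.
\item[(ii)] For every $\varepsilon\in(0,1]$ there is a pair of tensors of order $D$ and norm one, with $\delta(\X,\Y)\le\varepsilon$, at distance at least $c\,\varepsilon^{1/9}$ from every extremal pair of every format.
\end{itemize}
\end{theo}

\begin{theo}\label{blocks}
Let $D\ge3$.
\begin{itemize}
\item[(i)] Every pair $\X,\Y\in\R^{n_1\times\cdots\times n_D}$ with $\|\X\|,\|\Y\|\le1$ is at distance at most
\[
9\min\{\delta^{1/6},(n\delta)^{1/4}\},\qquad \delta=\delta(\X,\Y),\quad n=\min_dn_d,
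\]
from a block-proportional pair of the same format.
\item[(ii)] For every $n\ge5$ and $\varepsilon\in(0,1]$ there is a pair of tensors of norm one in $\R^{n\times\cdots\times n}$, with $\delta(\X,\Y)\le\varepsilon$, at distance at least $c\min\{\varepsilon^{1/6},(n\varepsilon)^{1/4}\}$ from every block-proportional pair of every format. Here $c>0$ is absolute.
\end{itemize}
\end{theo}

The ordering condition of Lemma \ref{chain} therefore lowers the dimension-free exponent from $1/6$ to $1/9$. We do not know whether Theorem \ref{main}(i) holds without enlarging the format.

\subsection{Proof of the upper bounds}
We put $\Z=\X+\Y$, so that $\|\Z\|\le2$. Given orthonormal bases of the modes, the \emph{mass} of a set of multi-indices $i$ is the sum of the corresponding $\Z_i^2$. We repeatedly use that a uniformly shifted grid of mesh $h$ separates two reals $a,a'$ with probability at most $|a-a'|/h$.

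\subsubsection{Theorem \ref{blocks}(i)}\label{ub2}
We may assume $n=n_1$, and also $\delta\le1$, since otherwise the zero pair will do. Use bases which diagonalize $S_{1,0},\ldots,S_{D,0}$. Each multi-index $i$ then carries $D$ eigenvalues, one for each mode. Let $\omega_i$ be their diameter. Lemma \ref{prox} gives $\|\X-S_{d,0}\Z\|^2\le\delta_d$, hence
\begin{equation}\label{osc}
\sum_i\omega_i^2\Z_i^2\le2\sum_d\|\X-S_{d,0}\Z\|^2\le2\delta.
\end{equation}

Partition $[0,1]$ into cells so that eigenvalues of $S_{1,0}$ in the same cell differ by at most $h$. For each cell $l$ containing such an eigenvalue, choose one and call it $a_l$. Let $\T_l$ retain the entries of $\Z$ whose $D$ eigenvalues all lie in $l$. Put $\Z'=\sum_l\T_l$, $\X'=\sum_la_l\T_l$ and $\Y'=\Z'-\X'$. The pair $(\X',\Y')$ is block-proportional. Moreover $\X'=\hat S_1\Z'$, where $\hat S_1$ is $S_{1,0}$ with its eigenvalues rounded to the $a_l$. Therefore
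\[
\|\X-\X'\|,\ \|\Y-\Y'\|\le\delta^{1/2}+2h+\|\Z-\Z'\|.
\]
If $\delta=0$, singleton cells give $\Z'=\Z$. Otherwise, since $\sqrt2(3+\sqrt8)<9$, it suffices to achieve $\|\Z-\Z'\|^2\le8h^2$ for $h=\delta^{1/6}$ and for $h=(n\delta)^{1/4}$.

For $h=\delta^{1/6}$, use a random grid of mesh $h$. By \eqref{osc} and Cauchy--Schwarz,
\[
\E\|\Z-\Z'\|^2\le h^{-1}\sum_i\omega_i\Z_i^2\le\sqrt8\,h^2.
\]
For $h=(n\delta)^{1/4}$, let $\lambda_1<\lambda_2<\cdots$ be the distinct eigenvalues of $S_{1,0}$. Define $\tau(a)=\sum_{j<k}(\lambda_{j+1}-\lambda_j)^2$, where $\lambda_k$ is the eigenvalue nearest to $a$ (the smaller one in case of a tie). Then $\tau$ is nondecreasing and, for all $a,j,k$,
\[
|\tau(a)-\tau(\lambda_j)|\le4(a-\lambda_j)^2,\qquad(\lambda_k-\lambda_j)^2\le n\,|\tau(\lambda_k)-\tau(\lambda_j)|.
\]
The preimage under $\tau$ of a random grid of mesh $h^2/n$ is thus an admissible partition, and $\E\|\Z-\Z'\|^2\le4nh^{-2}\sum_i\omega_i^2\Z_i^2\le8h^2$. \qed

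\subsubsection{Theorem \ref{main}(i): first step}
In the coordinates $t=\log(xy)$ and $v=\log(x/y)$, a set of points with $x,y>0$ is a chain exactly when $v$ is a $1$-Lipschitz function of $t$ on it. Forming blocks rounds $v$ and destroys this property. We first show that it can be restored by small changes of $t$.

\begin{lemm}\label{round}
There are absolute constants $\beta_0,C>0$ with the following property. Let $0<\beta\le\beta_0$, and let $v:\R\to\R$ be Lipschitz, with $|v|\le\log(1/\beta)$ and
\begin{equation}\label{slack}
-1+\beta e^{-v}\le v'\le1-\beta e^{v}\quad\text{almost everywhere}.
\end{equation}
Let $\pi$ be nondecreasing on the range of $v$, with $|\pi(z)-z|\le\beta^{5/2}e^{|z|/2}$. Then, for finitely many reals $t_\alpha$ and weights $w_\alpha\ge0$, there are reals $t'_\alpha$ with $|t'_\alpha-t_\alpha|\le1$ such that
\[
|\pi(v(t_\alpha))-\pi(v(t_\gamma))|\le|t'_\alpha-t'_\gamma|\ \text{ for all }\alpha,\gamma,
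\qquad\sum_\alpha w_\alpha|t'_\alpha-t_\alpha|\le C\beta^2\sum_\alpha w_\alpha.
\]
\end{lemm}
\begin{proof}
We follow $\pi\circ v$ at speed at most one. Rounding costs some time at each change of direction, and we recover this time by skipping a few of the changes at random.

\emph{Two scales.} Let $K$ be a large absolute constant, and let $h$ be the power of $2$ in $[K\beta^2,2K\beta^2)$. For $n\in\mathbb Z$, let $m$ be the power of $2$ with
\[
100\le m\,(\beta e^{|v(n)|})^{1/2}<200.
\]
Then $m\ge100$, and $mh\le1/4$ if $\beta_0$ is small in terms of $K$. Divide $[n,n+1]$ into closed \emph{long} intervals of length $mh$, and these into closed \emph{short} intervals of length $h$. We write $m(I)=m$ for all these intervals $I$. The values of $m$ for consecutive $n$ differ by a bounded factor. Constants called $C$ will not depend on $K$ until $K$ has been fixed.

Let $I^*$ be the interval with the same center as $I$ and three times its length. Call $I$ \emph{straight} if the values of $v$ at the endpoints of $I^*$ differ by more than $\frac52|I|$, and \emph{bent} otherwise. Suppose $I$ is straight. As $v$ is $1$-Lipschitz, its increments over the three thirds of $I^*$ have the same strict sign. Also, $v(I)$ lies between the two endpoint values, at distance at least $|I|/2$ from both.

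For an interval $H$ put $\lambda(H)=\int_H(1-|v'|)$. We claim that
\begin{equation}\label{bent}
\lambda(I^*)\ge h/m(I)\quad\text{for every bent long interval }I.
\end{equation}
This is clear if $\lambda(I^*)\ge|I|/4$. Otherwise the variation of $v$ on $I^*$ exceeds $\frac{11}4|I|$, so both $\{v'>0\}$ and $\{v'<0\}$ have measure at least $|I|/8$ in $I^*$. On one of these two sets, \eqref{slack} gives $1-|v'|\ge\beta e^{|v(n)|-2}\ge8/m^2$. This proves \eqref{bent}.

\emph{Nodes.} The nodes are the endpoints of all short intervals, together with one maximum point and one minimum point of $v$ in each bent short interval. In each bent long interval, choose a maximum point and a minimum point of $v$. For each of them, declare \emph{protected} a short interval containing it and the two short intervals on either side.

Give weight $1/m(J)$ to each bent unprotected short interval $J$, and weight $0$ to the others. Lay half-open segments of these lengths end to end, in the order of the intervals. \emph{Select} $J$ if its segment meets $\zeta+\mathbb Z$, where $\zeta$ is uniform in $[0,1)$. Then $J$ is selected with probability at most $1/m(J)$, and the intervals $J^*$ with $J$ selected are disjoint. Delete the nodes interior to these $J^*$. Let $(x_j)_{j\in\mathbb Z}$ be the remaining nodes in increasing order, and put $z_j=\pi(v(x_j))$.

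\emph{Variation.} We show that, for $K$ large enough and all $i<j$,
\begin{equation}\label{var}
\sum_{i\le k<j}|z_{k+1}-z_k|\le x_j-x_i+h.
\end{equation}
Let $H=[x_i,x_j]$ contain $s$ selected intervals $J$. Each such $J^*$ lies in $H$ and joins two consecutive nodes, at which the values of $v$ differ by at most $|J^*|-h/2$. Hence
\begin{equation}\label{var0}
\sum_{i\le k<j}|v(x_{k+1})-v(x_k)|\le|H|-\max\{\lambda(H),sh/2\}\le|H|-\frac{\lambda(H)}2-\frac{sh}4.
\end{equation}
Call $x_k$ a turning node if the two adjacent increments of $v$ do not have the same strict sign. Since $\pi$ is nondecreasing, replacing $v$ by $\pi\circ v$ increases the sum in \eqref{var0} by at most twice the sum of $|\pi\circ v-v|$ over $x_i$, $x_j$ and the turning nodes in $H$.

Every turning node lies in $J^*$ for some bent short $J$. Indeed, any other node $x$ has neighbors $x\pm h$, and $[x-h,x]$ is straight. Each $J^*$ contains at most $10$ nodes, and at these $|\pi\circ v-v|\le Ch/(Km(J))$. The increase is therefore at most
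\[
\frac{Ch}K\Big(1+\sum_{J\subset H\text{ short and bent}}\frac1{m(J)}\Big).
\]
The unprotected intervals contribute at most $s+1$ to this sum. Those protected by a bent long interval $I$ lie in $I^*$ and contribute at most $C/m(I)$, which is at most $C\lambda(I^*)/h$ by \eqref{bent}. The intervals $I^*$ have bounded overlap, and in particular only a bounded number of them meet $H$ without lying in $H$. So the increase is at most $CK^{-1}(h+sh+\lambda(H))$. We fix $K$ so large that this and \eqref{var0} give \eqref{var}.

\emph{The new times.} Put
\[
x'_j=\sup_{i\le j}\Big(x_i+\sum_{i\le k<j}|z_{k+1}-z_k|\Big).
\]
Then $x'_{j+1}\ge x'_j+|z_{j+1}-z_j|$, and $x_j\le x'_j\le x_j+h$ by \eqref{var}. So there is a $1$-Lipschitz function $g$ with $g(x'_j)=z_j$ for all $j$.

Let $t\in J\subset I$, with $J$ short and $I$ long, and let $m=m(I)$. Suppose that two remaining nodes within distance $\varrho$ of $t$ satisfy $v(x_i)\le v(t)\le v(x_j)$. The intermediate value theorem then gives $t'$ with $g(t')=\pi(v(t))$ and $|t'-t|\le\varrho+h$.

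With probability at least $1-C/m$, none of the five short intervals centered at $J$ is selected. All nodes of $J^*$ then remain, and we may take $\varrho=2h$: use the extremum points of $J$ if $J$ is bent, and the endpoints of $J^*$ if it is straight. In every case we may take $\varrho=3mh$. If $I$ is straight, use remaining nodes within $2h$ of the endpoints of $I^*$. If $I$ is bent, apply the preceding argument at its two chosen extremum points. Thanks to the protection, this yields remaining nodes with values at least $\max_Iv$ and at most $\min_Iv$.

Thus $|t'-t|\le4mh\le1$ always, and $|t'-t|\le3h$ outside an event of probability at most $C/m$. The expectation of this bound is at most $Ch$. We sum over the $t_\alpha$ with their weights and fix a suitable $\zeta$.
\end{proof}

\subsubsection{Theorem \ref{main}(i): second step}
Put $\beta=\delta^{1/9}$. We may assume $0<\beta\le\min\{\beta_0,1/4\}$, since otherwise $(\X,\Y)$ or the zero pair will do. Constants may now depend on $D$. For $a\in[0,1]$ define
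\[
b(a)=\beta+(1-2\beta)a,\qquad\varphi(a)=\log\frac{b(a)}{1-b(a)}.
\]
We have $|\varphi|\le\log(1/\beta)$ and $0<\varphi'\le4e^{|\varphi|}\le4/\beta$. For $\zeta$ uniform in $[0,1)$, divide $[0,1]$ into the \emph{zones}
\[
\Lambda_k=\{a:\ k\le\varphi(a)/\log4+\zeta<k+1\}.
\]
The matrices $S_{d,k}$ will be used in the zone $\Lambda_k$, where they are most accurate. Only the $O(\log(1/\beta))$ indices with $2^{|k|}\le2\beta^{-1/2}$ can occur, and we consider only these. By Lemma \ref{prox} and \eqref{gram},
\begin{equation}\label{crude}
\|\X-S_{d,k}\Z\|\le2\beta^4,\qquad\|G_d(\Z)-M_{d,k}\|_1\le C\beta^4.
\end{equation}

For $d\ne e$, diagonalize $S_{d,k}$ and $S_{e,k'}$, and let $a_i,a_i'$ be their eigenvalues at the multi-index $i$. By \eqref{crude}, $\sum_i(a_i-a_i')^2\Z_i^2\le16\beta^8$. The numbers $a_i,a'_i$ fall in different zones with probability at most $4|a_i-a'_i|/\beta$, so the expected mass of such $i$ is $O(\beta^3)$. Fix $\zeta$ for which this mass is $O(\beta^3\log^2(1/\beta))$ for all $d\neq e$ and all $k,k'$.

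Write $\approx$ for equality up to a tensor of norm $O(\beta^{5/4})$. The squares of such errors, summed over $k$, are $O(\beta^2)$. Define the spectral projections
\[
P_{d,k}=\mathbf 1_{\Lambda_k}(S_{d,k}),\qquad R_{d,k}=\mathbf 1_{\Lambda_k}(S_{d,0}),\qquad R^k=R_{1,k}\cdots R_{D,k}.
\]
Our choice of $\zeta$ gives $P_{d,k}\Z\approx R_{e,k}\Z\approx R_{d,k}\Z$ for $d\ne e$. It also gives the first two relations in
\begin{equation}\label{zones}
P_{d,k}\Z\approx R^k\Z,\qquad\sum_kR^k\Z\approx\Z,\qquad\sum_kR^k\X\approx\X.
\end{equation}
The third follows because the projection $\sum_kR^k$ commutes with $S_{1,0}$ and $\X\approx S_{1,0}\Z$. In particular $\sum_k\|P_{d,k}\Z\|^2\le C$. Using \eqref{crude} again,
\begin{equation}\label{zonesX}
S_{1,k}P_{1,k}\Z\approx R_{2,k}S_{1,k}\Z\approx R_{2,k}S_{1,0}\Z\approx S_{1,0}R^k\Z\approx R^k\X.
\end{equation}

\subsubsection{Theorem \ref{main}(i): third step}
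Cut each zone $\Lambda_k$ into \emph{cells} $l$ by a random grid of mesh $h_k=2^{-|k|-5}\beta^{5/2}$. Choose a point $a_l$ in each cell and put $b_l=b(a_l)$. On $\Lambda_k$ we have $4^{|k|-1}\le e^{|\varphi|}\le4^{|k|+1}$. Hence, for $a\in l$,
\begin{equation}\label{cell}
|\varphi(a_l)-\varphi(a)|\le\beta^{5/2}e^{|\varphi(a)|/2}\le\beta^2,\qquad|b_l-a|\le2\beta.
\end{equation}
For $l\subset\Lambda_k$ define
\[
\Pi_{d,l}=\mathbf 1_l(S_{d,k}),\qquad\T_l=\Pi_{1,l}\cdots\Pi_{D,l}\Z,\qquad L_{d,l}=\Pi_{d,l}M_{d,k}\Pi_{d,l}.
\]
We claim that the grids can be fixed so that, for every $d$,
\begin{equation}\label{cut}
\sum_l\|\Pi_{d,l}\Z-\T_l\|^2\le C\beta^2.
\end{equation}

The left side is at most $\sum_{e\ne d}\sum_l\|\Pi_{d,l}(\Id-\Pi_{e,l})\Z\|^2$. Fix $e$ and $k$, and use the notation of the second step with $k'=k$. The terms with $l\subset\Lambda_k$ add up to the mass of those $i$ for which $a_i\in\Lambda_k$ and $a_i'$ is not in the cell of $a_i$. The indices with $a_i'\notin\Lambda_k$ have mass $O(\beta^{5/2})$.

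For $a\in\Lambda_k$ we have $a\le2b(a)\le8\cdot4^k$ and likewise $1-a\le8\cdot4^{-k}$, so that $2^{-k}a+2^k(1-a)\le9\cdot2^{-|k|}$. If $a_i,a'_i\in\Lambda_k$, Lemma \ref{prox}(a) thus gives
\[
|a_i-a_i'|\,|\Z_i|\le9\cdot2^{-|k|}\big(|(\Ec_{d,k})_i|+|(\Ec_{e,k})_i|\big).
\]
The expected mass of the indices of this kind that the grid separates is at most
\[
C\beta^{-5/2}\big(\|\Ec_{d,k}\|+\|\Ec_{e,k}\|\big)\|P_{d,k}\Z\|.
\]
By Cauchy--Schwarz and Lemma \ref{prox}(b), the sum over $k$ is at most $C\beta^{-5/2}\delta^{1/2}=C\beta^2$. This proves \eqref{cut}.

The tensor $\T_l$ is obtained from $\Pi_{d,l}\Z$ by an orthogonal projection on the other modes. So $\Pi_{d,l}G_d(\Z)\Pi_{d,l}-G_d(\T_l)$ is positive semidefinite, with trace $\|\Pi_{d,l}\Z-\T_l\|^2$. Moreover $\sum_{l\subset\Lambda_k}\|\Pi_{d,l}A\Pi_{d,l}\|_1\le\|A\|_1$ for every $A$. Hence \eqref{crude} and \eqref{cut} give
\begin{equation}\label{gramcut}
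\sum_l\|G_d(\T_l)-L_{d,l}\|_1\le C\beta^2,\qquad\sum_l\tr L_{d,l}\le C.
\end{equation}

\subsubsection{Theorem \ref{main}(i): fourth step}
We now make blocks from different zones orthogonal. Enlarge mode $d$ by one new copy of $\R^{n_d}$ for each $k$. Let $V_{d,k}$ send $u$ to $R_{d,k}u\oplus(\Id-R_{d,k})u$, with the second component placed in the $k$th new copy. For fixed $d$, these maps are isometries with orthogonal ranges. The product $V^k=V_{1,k}\cdots V_{D,k}$ fixes every tensor in the range of $R^k$.

For $l\subset\Lambda_k$ let $\tilde\T_l=V^k\T_l$, and let $H_{d,l}$ be the range of $V_{d,k}\Pi_{d,l}$. For each $d$ the spaces $H_{d,l}$ are pairwise orthogonal, and
\[
\Big\|\sum_lb_l\tilde\T_l-\sum_kR^k\X\Big\|^2=\sum_k\Big\|\sum_{l\subset\Lambda_k}b_l\T_l-R^k\X\Big\|^2\le C\beta^2.
\]
To see the inequality, first replace $\T_l$ by $\Pi_{1,l}\Z$ using \eqref{cut}. By \eqref{cell}, the tensor $\sum_{l\subset\Lambda_k}b_l\Pi_{1,l}\Z$ is within $2\beta\|P_{1,k}\Z\|$ of $S_{1,k}P_{1,k}\Z$, and \eqref{zonesX} applies. The same computation holds with $1$ and $\Z$ in place of $b_l$ and $\X$. By \eqref{zones},
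\begin{equation}\label{close}
\Big\|\X-\sum_lb_l\tilde\T_l\Big\|+\Big\|\Y-\sum_l(1-b_l)\tilde\T_l\Big\|\le C\beta.
\end{equation}

\subsubsection{Theorem \ref{main}(i): fifth step}
It remains to order the spectra. Fix $d$ and map $\Gamma_d\setminus\{0\}$ by
\[
(x,y)\longmapsto(\tilde x,\tilde y)=\big((1-\beta)x+\beta y,\ \beta x+(1-\beta)y\big).
\]
On the image, $\tilde x/\tilde y$ and $d\tilde x/d\tilde y$ lie in $[\beta,1/\beta]$. So $v=\log(\tilde x/\tilde y)$ is a function of $t=\log(\tilde x\tilde y)\in\R$, with $|v|\le\log(1/\beta)$. We have $v'=(\kappa-1)/(\kappa+1)$, where $\kappa=e^{-v}d\tilde x/d\tilde y$. Thus $1+v'\ge\min\{1,\kappa\}\ge\beta e^{-v}$ and $1-v'\ge\min\{1,1/\kappa\}\ge\beta e^v$, which is \eqref{slack}. Define $\pi(\varphi(a))=\varphi(a_l)$ for $a\in l$. By \eqref{cell}, Lemma \ref{round} applies.

For each cell $l\subset\Lambda_k$, take an orthonormal basis of the range of $\Pi_{d,l}$ made of joint eigenvectors of $(S_{d,k},M_{d,k})$. By Lemma \ref{prox}(c), a vector with eigenvalues $(a,s^2)$, $s>0$, gives a point of our curve with
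\[
t=\log\big(b(a)(1-b(a))s^2\big),\qquad v(t)=\varphi(a).
\]
Apply Lemma \ref{round} to all these points, from all cells, with weights $s^2$. Define $s'>0$ by $t'=\log(b_l(1-b_l)s'^2)$. The points $(b_ls',(1-b_l)s')$ then form a chain.

Since $\log(b(1-b))$ is a $1$-Lipschitz function of $\varphi$, we have $|\log(s'^2/s^2)|\le|t'-t|+\beta^2\le2$. With \eqref{gramcut}, this yields $\sum|s'^2-s^2|\le C\beta^2$. Replace each $s^2$ by $s'^2$ in $L_{d,l}$, and transport the result to $H_{d,l}$ by $V_{d,k}$. We obtain matrices $L'_{d,l}$ with
\[
\sum_{d,l}\|G_d(\tilde\T_l)-L'_{d,l}\|_1\le C\beta^2.
\]

Apply Lemma \ref{repair} to the tensors $\tilde\T_l$ one after another, with targets $L'_{d,l}$ and with fresh spaces for each $l$. This gives blocks $\T_l'$, on orthogonal subspaces in every mode, with $\sum_l\|\T'_l-\tilde\T_l\|^2\le C\beta^2$. At each stage, take $\tau$ so small that the new singular values are less than $\beta$ times every $s'$, and less than $\beta$ times every nonzero singular value created earlier. As $b_l\in[\beta,1-\beta]$, the new points lie on one ray and below all previous nonzero points in both coordinates. The chain property is thus preserved.

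By Lemma \ref{chain}, the pair $(\sum_lb_l\T'_l,\sum_l(1-b_l)\T'_l)$ is extremal. By \eqref{close}, it is within $C\beta=C\delta^{1/9}$ of $(\X,\Y)$. \qed

\subsection{Proof of the lower bounds}
All constants in this part are absolute.

\subsubsection{A family of examples}
Fix $N\ge2$, $w\in(0,1]$, positive integers $k_1,\ldots,k_N$ and reals $0<r_1<\cdots<r_N\le2$. Take three orthonormal families $(e_{j,s})$, $(f_j)$ and $(g_{j,s},g'_{j,s})$, and set
\[
\Y_j=k_j^{-1/2}\sum_{s=1}^{k_j}e_{j,s}\otimes\Big(f_j\otimes g_{j,s}^{\otimes(D-2)}+\sqrt w\,f_{j+1}\otimes(g'_{j,s})^{\otimes(D-2)}\Big),
\]
\[
\X=x_*\T_*+\sum_{j=1}^Nr_j\Y_j,\qquad\Y=y_*\T_*+\sum_{j=1}^N\Y_j.
\]
Here $\T_*$ is a product of new basis vectors, and $x_*,y_*>0$ are chosen so that $\|\X\|^2=\|\Y\|^2=16N$. They are the largest singular values in every mode. Normalizing the pair divides deficits and squared distances by $16N$.

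In each mode the slices of $\X$ are mutually orthogonal, and so are those of $\Y$. Corresponding slices are positively proportional, except in mode $2$. In both examples below, the pairs of norms of corresponding slices form a chain in every mode. Then $\delta_d=0$ for $d\neq2$, and
\begin{equation}\label{def}
\delta=\sum_{j=2}^N\Big(\sqrt{(1+w)(r_j^2+wr_{j-1}^2)}-r_j-wr_{j-1}\Big)\le\sum_{j=2}^N\frac{w(r_j-r_{j-1})^2}{2r_j}.
\end{equation}

Let $(\X',\Y')$ be a block-proportional pair at distance $\rho$ from $(\X,\Y)$, in a common format, and write it as in \eqref{bp}. In modes $d=1,2$, choose orthonormal bases made of eigenvectors of $G_d(\T_l)$ in the spaces $H_{d,l}$, completed arbitrarily. For such an eigenvector $u$, with eigenvalue $s^2$ and $s\ge0$, put $a(u)=a_l$, $x(u)=a_ls$ and $y(u)=(1-a_l)s$. On the completing vectors these three functions are set to zero. Let $u_1,\ldots,u_N$ and $v_1,\ldots,v_{N+1}$ be independent random vectors from the two bases, with
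\[
\Pb(u_j=u)=k_j^{-1}\sum_s\langle u,e_{j,s}\rangle^2,\qquad\Pb(v_j=v)=\langle v,f_j\rangle^2.
\]
With $\alpha_j=r_j/(1+r_j)$, we claim that
\begin{gather}
\sum_j\Big(\Pb\big(a(u_j)\ne a(v_j)\big)+w\,\Pb\big(a(u_j)\ne a(v_{j+1})\big)\Big)\le\rho^2,\label{l1}\\
\sum_j\E\big(a(u_j)-\alpha_j\big)^2\le\rho^2.\label{l2}
\end{gather}

For \eqref{l1}, project the first two modes onto the span of the $u\otimes v$ with $a(u)\ne a(v)$. This annihilates $\Y'$. Since the $g_{j,s},g'_{j,s}$ are orthonormal, the projection of $\Y$ has squared norm at least the left side of \eqref{l1}.

For \eqref{l2}, let $S'_1=\sum_ua(u)uu^t$, so that $\X'=S_1'(\X'+\Y')$. Then
\[
\X-S_1'(\X+\Y)=(\Id-S_1')(\X-\X')-S_1'(\Y-\Y').
\]
The right side has norm at most $\rho$. The squared norm of the left side is at least $\sum_j(1+w)(1+r_j)^2\,\E(a(u_j)-\alpha_j)^2$.

\subsubsection{Theorem \ref{blocks}(ii)}
Take $k_j=1$, $w\le1/4$ and $r_j=1+j\eta$, where $\eta=(w/N^3)^{1/2}$. The chain condition holds because $\sqrt w\,r_N\le1\le r_1$. By \eqref{def}, the normalized deficit is at most $w^2/N^3$.

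We have $\alpha_{j+1}-\alpha_j\ge\eta/9$. If all the $a(u_j)$ are equal, then $\sum_j(a(u_j)-\alpha_j)^2\ge cN^3\eta^2=cw$. If they are not, one of the events in \eqref{l1} occurs. So \eqref{l1} and \eqref{l2} give $\rho^2\ge cw$, and the normalized squared distance is at least $cw/N$. Choose
\[
N=\max\big\{2,\min\{\lfloor(n-1)/2\rfloor,\lfloor\varepsilon^{-1/3}\rfloor\}\big\},\qquad w=(\varepsilon N^3)^{1/2}/12.
\]
Then $w\le1/4$, all dimensions are at most $2N+1\le n$, and the normalized deficit is at most $\varepsilon$. Finally $w/N\ge c\min\{(n\varepsilon)^{1/2},\varepsilon^{1/3}\}$. \qed

\subsubsection{Theorem \ref{main}(ii): first step}
The ordering condition will enter through the following lemma. Here $|\cdot|$ is Lebesgue measure.

\begin{lemm}\label{cover}
Let $\theta>0$. Let $U,V\subset[-\theta,\theta]\times\R$ be finite sets such that $\{(\xi,\xi-\nu):(\xi,\nu)\in U\}$ and $\{(\eta+\nu,\eta):(\eta,\nu)\in V\}$ are chains. Then the intervals
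\[
F(\nu)=\nu+\conv\{\eta:(\eta,\nu)\in V\}-\conv\{\xi:(\xi,\nu)\in U\}
\]
satisfy $|\bigcup_\nu F(\nu)|\le132\,\theta$.
\end{lemm}
\begin{proof}
On $U$, $\xi$ is a nondecreasing $1$-Lipschitz function of $t=2\xi-\nu$. Extend it to a function $\Phi:\R\to[-\theta,\theta]$ with the same properties. Then $\Psi(t)=2\Phi(t)-t$ is $1$-Lipschitz and onto. By the rising sun lemma, applied on each side, the set
\[
O=\{t:\ |\Phi(t')-\Phi(t)|>|t'-t|/4\text{ for some }t'\}
\]
has measure at most $8\int\Phi'\le16\theta$. So $|\Psi(O)|\le16\theta$.

If $p\notin\Psi(O)$, write $p=\Psi(t)$ and put $\xi_p=\Phi(t)$. For $(\xi,\nu)\in U$ with parameter $t'$, we get
\[
|\nu-p|\ge|t'-t|-2|\xi-\xi_p|\ge2|\xi-\xi_p|.
\]
The same argument with $-\nu$ in place of $\nu$ applies to $V$. Hence there is an open set $B$, with $|B|\le33\theta$, such that for $p\notin B$ we have $|\xi-\xi_p|\le|\nu-p|/2$ on $U$ and $|\eta-\eta_p|\le|\nu-p|/2$ on $V$, for suitable $\xi_p,\eta_p$.

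If $\nu\notin B$, then $F(\nu)$ has at most one point, and only finitely many $F(\nu)$ are nonempty. If $\nu$ lies in a component $(p,p')$ of $B$, then $F(\nu)$ is within $2(p'-p)$ of $p+\eta_p-\xi_p$. Summing over the components gives the bound $4|B|$.
\end{proof}

\subsubsection{Theorem \ref{main}(ii): second step}
Put $\theta=10^{-4}$. Let $K$ be a large absolute integer and $N$ a perfect square, large in terms of $K$. Constants in $O(\cdot)$ do not depend on $K$. Take
\[
\beta=N^{-1/4},\qquad w=1,\qquad k_j=N+j,\qquad r_j=\beta\sqrt{k_j/N}.
\]
Leave aside $\T_*$. The slices of $\X$ have constant norm in each mode $d\ne2$, and in mode $1$ this norm is $x_0=\beta\sqrt{2/N}$. In mode $2$, the slices of $\Y$ have norm $\sqrt2$, except for the first and the last, which have norm $1$. These two are also the smallest slices of $\X$, because $r_N^2<2r_1^2$. So the chain condition holds. By \eqref{def}, $\delta\le\beta/(8N)$, and the normalized deficit is at most $\beta^9$.

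Let $(\X',\Y')$ be extremal, hence block-proportional, and put $L=K\sqrt N$. We will prove
\begin{equation}\label{goal}
\rho^2>\frac N{360L}.
\end{equation}
The normalized distance is then at least $c\beta$. Taking the smallest admissible $N$ with $\beta^9\le\varepsilon$ gives Theorem \ref{main}(ii).

Suppose that \eqref{goal} fails. Put $p_j=\sqrt{k_j/2}\;y(u_j)$ and $q_j=y(v_j)/\sqrt2$. The matrices $G_1(\Y)$ and $G_2(\Y)$ are diagonal, so \eqref{AY} gives
\[
\sum_{j=2}^N\E(p_j-1)^2\le\rho^2,\qquad\sum_{j=2}^N\E(q_j-1)^2\le\rho^2.
\]
For $J\subset\{2,\ldots,N\}$, let $P_J$ project mode $1$ onto the span of the $e_{j,s}$ with $j\in J$, and let $Q_J$ project mode $2$ onto the span of the $f_j$ with $j\in J$. Define
\begin{align*}
\kappa_j={}&\Pb\big(a(u_j)\ne a(v_j)\big)+\Pb\big(a(u_j)\ne a(v_{j+1})\big)+\E\big(a(u_j)-\alpha_j\big)^2\\
&+\E(p_j-1)^2+\E(q_j-1)^2+\|P_{\{j\}}(\Y-\Y')\|^2+\|Q_{\{j\}}(\Y-\Y')\|^2.
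\end{align*}
Then $\sum_{j=2}^N\kappa_j\le6\rho^2$. The set $\{2,\ldots,N\}$ contains at least $N/(3L)$ disjoint windows $W$ of $2L$ consecutive integers. Call $W$ \emph{good} if $\sum_{j\in W}\kappa_j\le1/10$. At most $60\rho^2\le N/(6L)$ windows are not good, so at least $N/(6L)$ are good.

Fix a good window $W$. With probability at least $9/10$, the independent variables $a(u_j),a(v_j)$, $j\in W$, all coincide. Comparing two of them, we see that one takes some value $a$ with probability at least $9/10$. So all equal $a$ with probability at least $4/5$, and independence gives
\begin{equation}\label{label}
\sum_{j\in W}\Big(\Pb\big(a(u_j)\ne a\big)+\Pb\big(a(v_j)\ne a\big)\Big)\le\log\frac54<\frac14.
\end{equation}
It follows that $\frac34\sum_{j\in W}(a-\alpha_j)^2\le\frac1{10}$, so $|a-\alpha_j|\le L^{-1/2}=\beta/\sqrt K$ for some $j\in W$. For $K$ and then $N$ large, $r=a/(1-a)$ is therefore positive and finite, and
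\begin{equation}\label{ratio}
|\log(r/r_j)|\le\theta/2\quad\text{for all }j\in W.
\end{equation}

\subsubsection{Theorem \ref{main}(ii): third step}
Let $U$ and $V$ consist of the points
\[
\Big(\log\frac{x(u)}{x_0},\ \log\frac{x(u)}{y(u)}\Big)\qquad\text{and}\qquad\Big(\log\frac{y(v)}{\sqrt2},\ \log\frac{x(v)}{y(v)}\Big)
\]
respectively, where $u$ and $v$ run over the two bases. We keep only the points which are finite and have first coordinate in $[-\theta,\theta]$. By Lemma \ref{chain}, these sets satisfy the hypotheses of Lemma \ref{cover}.

Let $J$ be one of the two halves of a good window $W$. Both $P_J(\Id-Q_J)\Y$ and $Q_J(\Id-P_J)\Y$ have norm $1$. Since $W$ is good, the same tensors with $\Y'$ in place of $\Y$ have norm at most $2$. Hence
\begin{equation}\label{balance}
\Big|\sum_{j\in J}\E p_j^2-\sum_{j\in J}\E q_j^2\Big|=\frac12\Big|\|P_J\Y'\|^2-\|Q_J\Y'\|^2\Big|\le2.
\end{equation}

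Let $\Omega_j$ be the event that $a(u_j)=a$ and $|p_j-1|\le\theta/4$. By \eqref{label}, Chebyshev's inequality and $p_j^2\le2+2(p_j-1)^2$,
\[
\sum_{j\in J}\E\big[(1+p_j^2)\mathbf 1_{\Omega_j^c}\big]=O(1).
\]
On $\Omega_j$ we have $p_j=e^\xi r_j/r$ with $\xi=\log(x(u_j)/x_0)$, and $(\xi,\log r)\in U$ by \eqref{ratio}. Taking a weighted mean of $e^{2\xi}$, and arguing likewise for $q_j$, we obtain
\[
\sum_{j\in J}\E p_j^2=\frac{e^{2\xi_J}}{r^2}\sum_{j\in J}r_j^2+O(1),\qquad\sum_{j\in J}\E q_j^2=e^{2\eta_J}L+O(1),
\]
with $\xi_J\in\conv\{\xi:(\xi,\log r)\in U\}$ and $\eta_J\in\conv\{\eta:(\eta,\log r)\in V\}$. Let $\bar\jmath$ be the midpoint of $J$, and put
\[
\omega_J=\frac12\log\Big(\frac1L\sum_{j\in J}r_j^2\Big)=\log\beta+\frac12\log\Big(1+\frac{\bar\jmath}N\Big).
\]
By \eqref{balance}, $\omega_J=\log r+\eta_J-\xi_J+O(1/L)$. So $\omega_J$ is within $O(1/L)$ of the interval $F(\log r)$.

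The two halves $J<J'$ of $W$ share the same $r$, and $\omega_{J'}-\omega_J\ge L/(4N)=K^2/(4L)$. For $K$ large, $F(\log r)$ therefore covers a part of $[\omega_J,\omega_{J'}]$ of length at least $L/(8N)$. The intervals $[\omega_J,\omega_{J'}]$ of different windows are disjoint. Hence
\[
\Big|\bigcup_\nu F(\nu)\Big|\ge\frac N{6L}\cdot\frac L{8N}=\frac1{48}>132\,\theta.
\]
This contradicts Lemma \ref{cover}. So \eqref{goal} holds, and Theorem \ref{main} is proved. \qed

\end{document}
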